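# On the Concentration of the Cumulative Loss of On-line Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the cumulative loss $M$ of an on-line algorithm run on $t$ i.i.d. examples is close to its own expectation. For the Perceptron and for ridge regression it need not be. For the delta rule with a Lipschitz sigmoid, which includes on-line logistic regression, we prove that it always is, even with a constant learning rate $\eta\le 1$. In any dimension and for any distribution with instances in the unit ball, $M/t$ is within $O\big((\eta\ln^2(3/\delta)/t)^{1/6}\big)$ of its mean with probability $1-\delta$. This rate is optimal, and no other estimator of $\mathbb E[M]/t$ improves on it. The proof rests on a concentration inequality for gradient descent on nonnegative convex losses, which requires neither strong convexity nor the existence of a minimizer.

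## 1 Introduction

An on-line algorithm evaluates itself as it learns. Cesa-Bianchi, Conconi and Gentile [6] showed that, for any such algorithm, the average risk of the hypotheses generated on an i.i.d. sample is at most $M/t+O(t^{-1/2})$ with high probability. This certifies the hypotheses of one run. It does not say whether a second run, on a fresh sample, would behave like the first. In a remark following their Theorem 2, those authors doubt that the average risk concentrates around the deterministic quantity $\mathbb E[M]/t$ unless much is assumed about the algorithm.

We examine this question for one of the simplest on-line algorithms, the delta rule $w\leftarrow w+\eta\,(y-\sigma(w\cdot x))\,x$. With $\sigma=\mathrm{sign}$ this is the Perceptron, and with $\sigma=\tanh$ it is on-line logistic regression. Its worst-case analysis is classical [1, 12].

The available tools leave the question open when $\eta$ is constant. Regret bounds lose a term of order $\eta$, and a comparison with noiseless gradient descent loses a term of order $\sqrt\eta$. The stability bound of Hardt, Recht and Singer [11], combined with the bounded differences inequality, gives deviations of order $\eta\sqrt t$, which is trivial once $\eta\ge t^{-1/2}$. Sharper stability bounds [4] control the gap between risk and empirical risk, and not the fluctuations of the risk. Analyses based on Markov chains and transportation inequalities [8, 9, 10, 15] obtain bounds uniform in time from a strict contraction, typically supplied by strong convexity. Self-averaging results in the tradition of statistical physics [16, 7] assume special input distributions, such as Gaussians, whose dimension grows with $t$. On the negative side, Luo and Barber [13] show that black-box tests say little about the expected risk of an algorithm unless the data suffice for many independent runs.

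In this paper we determine the distribution-free rate. If $\sigma$ is a 1-Lipschitz sigmoid and $\eta<2$, then $M/t$ and the average risk both concentrate around $\mathbb E[M]/t$ at rate $(\eta\ln^2(3/\delta)/t)^{1/6}$ (Theorem 3). A matching lower bound holds for every estimator of $\mathbb E[M]/t$, already on five points in the plane (Theorem 5). In particular, at a constant learning rate the largest possible variance of $M$ is of order $t^{5/3}$. We know of no earlier distribution-free bound of order $o(t^2)$. The doubt expressed in [6] is nevertheless justified for the Perceptron and for ridge regression, and the condition $\eta<2$ cannot be relaxed (Proposition 8).

The upper bound comes from a general inequality for gradient descent (Theorem 2), proved with Marton's coupling method [14]. The new ingredient is that nonnegativity of the loss can take the place of contraction. An example can push two runs far apart only if one of them suffers a large loss on it, and the total loss of any run is $O(t)$. The same inequality covers the unbounded logarithmic loss, see (13), and shows that the weights fluctuate on the scale $t^{1/3}$ rather than $t^{1/2}$, see (14).

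## 2 Preliminaries and notation

An example $z=(x,y)$ consists of an instance $x$ in the unit ball of a separable Hilbert space and a label $y\in[-1,1]$. Kernel algorithms are therefore included. The sample $Z^t=(Z_1,\dots,Z_t)$ is i.i.d. with an arbitrary law $P$, and $Z=(X,Y)$ is a further independent example. All functions are assumed measurable.

Unless stated otherwise, the loss $\ell:[-1,1]^2\to[0,2]$ is 1-Lipschitz in its first argument. It need not be convex. The main example is the absolute loss $|p-y|$, which for labels $\pm1$ is twice the mistake probability of a randomized prediction with mean $p$. The risk of a hypothesis $h$ is $\mathrm{er}(h)=\mathbb E\,\ell(h(X),Y)$. For an on-line algorithm generating $H_0,\dots,H_t$ we write
$$M=\sum_{i=1}^t\ell(H_{i-1}(X_i),Y_i),\qquad R=\frac1t\sum_{i=1}^t\mathrm{er}(H_{i-1}),\qquad \overline H=\frac1t\sum_{i=1}^tH_{i-1}.$$
Note that $\mathbb E[R]=\mathbb E[M]/t$.

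We call $f(w,z)$ an *admissible surrogate* if, for each $z$, it is convex and nonnegative in $w$, satisfies $f(0,z)\le1$, and has a gradient $g(w,z)$ that is 1-Lipschitz in $w$ and has norm at most 2. *Gradient descent* produces the *run* $\mathbf w=(w_0,\dots,w_t)$, where
$$w_0=0,\qquad w_i=w_{i-1}-\eta\,g(w_{i-1},z_i).$$
Except in Proposition 8, we assume $1/t\le\eta<2$. By the Baillon–Haddad theorem [3], a convex function with 1-Lipschitz gradient satisfies
$$J(w,w';z):=\big(g(w,z)-g(w',z)\big)\cdot(w-w')\ \ge\ \|g(w,z)-g(w',z)\|^2. \tag{1}$$

A *sigmoid* is an odd, nondecreasing, 1-Lipschitz function $\sigma:\mathbb R\to[-1,1]$ with $\int_0^\infty(1-\sigma)\le1$. Examples are $\tanh$ and the clipping function $\kappa(m)=\max\{-1,\min\{1,m\}\}$. The *delta rule* predicts with $h_i(x)=\sigma(w_i\cdot x)$ and runs gradient descent on the matching loss [1, 12]
$$f(w,z)=1+\int_0^{w\cdot x}(\sigma(s)-y)\,ds .$$
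This surrogate is admissible, with gradient $(\sigma(w\cdot x)-y)x$. Setting $m=w\cdot x$ and $m'=w'\cdot x$, we have $J=(\sigma(m)-\sigma(m'))(m-m')$, and hence
$$(\sigma(m)-\sigma(m'))^2\le\min\{J,4\}. \tag{2}$$

For $\lambda\ge1$ we define two scales, one for weights and one for losses:
$$K=(\eta^2t\lambda)^{1/3},\qquad \rho=\Big(\frac{\eta\lambda^2}{t}\Big)^{1/6}.$$
Whenever a confidence level $0<\delta\le1$ is given, we take $\lambda=\ln(3/\delta)$. Direct computation, with $\eta t\ge1$ for the last relation, gives
$$K=\rho\sqrt{\eta t},\qquad \eta\lambda=\rho^2K,\qquad \lambda/t=\rho^4/K,\qquad \lambda/t\le\rho^3. \tag{3}$$

By the Hoeffding–Azuma inequality [2], an average of $t$ martingale differences bounded by $L$ has absolute value at most $L\sqrt{2\lambda/t}$ with probability at least $1-2e^{-\lambda}$. As in [6, Lemma 1], this yields
$$\mathbb P\big(|M/t-R|>3\rho^{3/2}\big)\le\delta. \tag{4}$$

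The only worst-case fact we need is the standard regret bound against the zero vector.

**Lemma 1** *For any admissible surrogate, any sequence of examples and any $n\le t$,*
$$\frac{\|w_n\|^2}{2\eta}+\sum_{i=1}^nf(w_{i-1},z_i)\le5n .$$

*Proof.* Let $g_i=g(w_{i-1},z_i)$. Expanding $\|w_i\|^2$ and summing gives
$$\frac{\|w_n\|^2}{2\eta}+\sum_{i=1}^ng_i\cdot w_{i-1}=\frac\eta2\sum_{i=1}^n\|g_i\|^2. \tag{5}$$
The right-hand side is at most $4n$, and convexity gives $f(w_{i-1},z_i)\le 1+g_i\cdot w_{i-1}$. $\square$

## 3 Concentration for gradient descent

We measure the discrepancy between two fixed runs by
$$d(\mathbf w,\mathbf w')=\max_{i\le t}\frac{\|w_i-w_i'\|}{\sqrt{\eta t}}+\Big(\frac1t\sum_{i=0}^{t-1}\int\min\{J(w_i,w_i';z),4\}\,dP(z)\Big)^{1/2}.$$
No triangle inequality for $d$ will be needed, and we have not tried to optimize constants.

**Theorem 2** *Let $\mathbf W$ be the run of gradient descent on $Z^t$ for an admissible surrogate. Suppose that $|\Phi(\mathbf w)-\Phi(\mathbf w')|\le d(\mathbf w,\mathbf w')$ for all pairs of runs. Then, for any $0<\delta\le1$,*
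$$\mathbb P\Big(|\Phi(\mathbf W)-\mathbb E\,\Phi(\mathbf W)|>\frac{420\,\rho}{\sqrt{2-\eta}}\Big)\le\delta .$$

For the delta rule, this answers the question raised in the introduction.

**Theorem 3** *There is an absolute constant $C$ such that, for the delta rule with any sigmoid, any law $P$ and any $0<\delta\le1$, each of*
$$\Big|R-\frac{\mathbb E[M]}t\Big|,\qquad \Big|\frac Mt-\frac{\mathbb E[M]}t\Big|,\qquad \big|\mathrm{er}(\overline H)-\mathbb E\,\mathrm{er}(\overline H)\big|$$
*is, with probability at least $1-\delta$, at most*
$$\frac{C}{\sqrt{2-\eta}}\Big(\frac{\eta}{t}\ln^2\frac3\delta\Big)^{1/6}.$$

Both theorems are derived from the following lemma.

**Lemma 4** *Let $\lambda\ge1$, and let $A$ and $B$ be sets of samples with $P^t(A)\ge1/2$ and $P^t(B)\ge e^{-\lambda}$. Then there are a sample in $A$ and a sample in $B$ whose runs satisfy $d(\mathbf w,\mathbf w')\le183\rho/\sqrt{2-\eta}$.*

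*Proof.* By Lemma 1 we always have $d\le2\sqrt{10}+2<9$, so we may assume $\rho\le1$.

*The coupling.* Let $Q=P^t(\cdot\mid B)$. Let $q_i$ be the density, with respect to $P$, of the $i$-th example under $Q$, given that the preceding ones are $Z_1',\dots,Z_{i-1}'$. Put
$$s_i^2=\int(1-\sqrt{q_i})^2\,dP,\qquad v_i=\int(1-q_i)_+\,dP=\int(q_i-1)_+\,dP .$$
We generate the pairs $(Z_i,Z_i')$ in order. With probability $1-v_i$ the trial is *shared*, and $Z_i=Z_i'$ is drawn with density proportional to $\min\{1,q_i\}$. Otherwise $Z_i$ and $Z_i'$ are drawn independently, with densities proportional to $(1-q_i)_+$ and $(q_i-1)_+$ respectively.

Given the past of both sequences, $Z_i$ has law $P$ and $Z_i'$ has density $q_i$. Thus the first sample has law $P^t$ and the second has law $Q$. The standard inequalities $v_i\le s_i$ and $s_i^2\le\int q_i\ln q_i\,dP$ (see [17, Section 2.4]) and the chain rule for relative entropy give
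$$\mathbb E\sum_{i=1}^ts_i^2\le\ln\frac1{P^t(B)}\le\lambda,\qquad \mathbb E\sum_{i=1}^tv_i\le\sqrt{t\lambda}. \tag{6}$$

*One trial.* Let $\Delta_i=W_i-W_i'$ be the difference between the two runs, and let $D=64K$. Condition on the first $i-1$ trials and suppose that $\|\Delta_{i-1}\|\le D$. Write $w=W_{i-1}$ and $w'=W'_{i-1}$, and set
$$J_i(z)=J(w,w';z),\qquad \psi(z)=f(w',z)-f(w,z).$$
The increment $\|\Delta_i\|^2-\|\Delta_{i-1}\|^2$ equals
$$-2\eta\big(g(w,Z_i)-g(w',Z_i')\big)\cdot(w-w')+\eta^2\|g(w,Z_i)-g(w',Z_i')\|^2 .$$
On a shared trial this is at most $-\eta(2-\eta)J_i(Z_i)$, by (1). On any other trial, convexity gives
$$-g(w,Z_i)\cdot(w-w')\le\psi(Z_i),\qquad g(w',Z_i')\cdot(w-w')\le-\psi(Z_i'),$$
so the increment is at most $2\eta(\psi(Z_i)-\psi(Z_i'))+16\eta^2$. Its conditional expectation is therefore at most
$$-\eta(2-\eta)\,a_i+2\eta\,b_i+16\eta^2v_i, \tag{7}$$
where
$$a_i=\int J_i\min\{1,q_i\}\,dP,\qquad b_i=\int\big(\psi_+(1-q_i)_++\psi_-(q_i-1)_+\big)\,dP .$$

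We now use the nonnegativity of $f$. It gives $\psi_+\le f(w',\cdot)$ and $\psi_-\le f(w,\cdot)$. Since $f$ is 2-Lipschitz, we also have $|\psi|\le2D$. For every $q\ge0$,
$$(1-q)_+\le(1-\sqrt q)^2+2\sqrt q\,|1-\sqrt q|,\qquad (q-1)_+\le(1-\sqrt q)^2+2\,|1-\sqrt q| .$$
By the Cauchy–Schwarz inequality and $\psi_+\psi_-=0$, it follows that
$$b_i\le2Ds_i^2+2s_i\Big(\int(q_i\psi_+^2+\psi_-^2)\,dP\Big)^{1/2}\le2Ds_i^2+2s_i\sqrt{2DF_i}, \tag{8}$$
where $F_i=\int\big(q_if(w',\cdot)+f(w,\cdot)\big)dP$. Observe that $F_i$ is the conditional expectation of $f(w',Z_i')+f(w,Z_i)$, in which each run is evaluated on its own next example. Lemma 1, applied to both runs, therefore gives $\mathbb E\sum_{i\le t}F_i\le10t$.

*Summing over trials.* Let $\tau$ be the first $i$ with $\|\Delta_i\|>D$, or $\tau=t$ if there is none. Define
$$S=\|\Delta_\tau\|^2+\eta(2-\eta)\sum_{i\le\tau}a_i .$$
The event $\{i\le\tau\}$ is determined by the first $i-1$ trials and implies $\|\Delta_{i-1}\|\le D$. Summing (7) over $i\le\tau$, and using (8), (6) and the Cauchy–Schwarz inequality, we obtain
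$$\mathbb E[S]\le4\eta D\lambda+4\eta\sqrt{20\,Dt\lambda}+16\eta^2\sqrt{t\lambda}.$$
Here $\eta\sqrt{t\lambda}=K^{3/2}$. Moreover, (3) gives $\eta\le\eta\lambda\le K$, whence $\eta\le\sqrt{2K}$. Thus
$$\mathbb E[S]\le(256+144+23)K^2\le D^2/8 .$$

By Markov's inequality, each of the events $\{S\ge D^2\}$ and $\{\sum_is_i^2\ge8\lambda\}$ has probability at most $1/8$. Hence there is an outcome outside both events for which the first sample is in $A$ and the second is in $B$. For this outcome $\|\Delta_\tau\|<D$, so $\tau=t$ and $\max_i\|\Delta_i\|\le D$. The first term of $d$ is then at most $64\rho$.

For the second term we use $1\le2\min\{1,q\}+2(1-\sqrt q)^2$ and (3):
$$\frac1t\sum_{i=1}^t\int\min\{J_i,4\}\,dP\le\frac1t\sum_{i=1}^t(2a_i+8s_i^2)\le\frac{2\cdot64^2\rho^2}{2-\eta}+64\rho^2\le\frac{92^2\rho^2}{2-\eta}.$$
Since $64\sqrt2+92\le183$, the lemma follows. $\square$

*Proof (of Theorem 2).* Let $m$ be a median of $\Phi$, and let $b=183(\eta/t)^{1/6}/\sqrt{2-\eta}$. Lemma 4 with $A=\{\Phi\le m\}$ shows that $B=\{\Phi>m+b\lambda^{1/3}\}$ has probability less than $e^{-\lambda}$. The same argument applies to $-\Phi$. Hence $U=(|\Phi-m|/b)^3$ satisfies $\mathbb P(U>\lambda)\le2e^{-\lambda}$ for all $\lambda\ge1$.

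It follows that $\mathbb E[U]\le2$, and so $|\mathbb E\,\Phi-m|\le2^{1/3}b$. We conclude by taking $\lambda=\ln(3/\delta)$ and noting that $183(1+2^{1/3})\le420$. $\square$

*Proof (of Theorem 3).* We may assume $\rho\le1$, since the three quantities are at most 2. Between two runs, both $R$ and $\mathrm{er}(\overline H)$ change by at most $\frac1t\sum_{i<t}\mathbb E|h_i(X)-h_i'(X)|$. By (2) and the Cauchy–Schwarz inequality, this is at most $d(\mathbf w,\mathbf w')$. Theorem 2 gives the first and third claims. The second follows from the first and (4), each applied with $\delta/2$. $\square$

The same proof bounds the deviation of the average risk over any fixed window of $n$ trials by $420\rho\sqrt{t/n}/\sqrt{2-\eta}$. At a constant learning rate, the learning curve is thus asymptotically deterministic once it is smoothed over windows much longer than $t^{2/3}$.

## 4 Lower bounds

Theorem 3 turns a single run into a confidence interval for $\mu(P)=\mathbb E_P[M]/t$, the expected performance of the algorithm. In this section we show that the width of this interval has the right order. The bound applies to every use of the sample, including cross-validation and repeated runs on resampled data.

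**Theorem 5** *There is an absolute constant $c>0$ with the following property. Consider the delta rule with the absolute loss. Assume that either $\sigma=\kappa$ and $\eta^2t\ge1$, or $\sigma=\tanh$ and $\eta^2t\ge\ln^3(3t)$. Let $\delta\le1/16$ and $\rho\le c$. Then for every estimator $T=T(Z^t)$ there is a law $P$ on five examples in the plane, with labels $\pm1$, such that*
$$\mathbb P\big(|T-\mu(P)|\ge c\rho\big)\ge\delta .$$
*This applies in particular to $T=M/t$. The same conclusion holds with $R$ or $\mathrm{er}(\overline H)$ in place of $T$.*

The proof uses two lemmas. The first is a standard computation.

**Lemma 6** *Suppose that $\mathbb E\,g(u,Z)=0$, and let $h_u(x)=\sigma(u\cdot x)$. Then the delta rule satisfies*
$$\big(\mu(P)-\mathrm{er}(h_u)\big)^2\le\frac1t\sum_{i=1}^t\mathbb E\big(H_{i-1}(X)-h_u(X)\big)^2\le\frac{\|u\|^2}{2\eta t}+2\eta\,\mathbb E\|X\|^2 .$$

*Proof.* The first inequality holds because $\ell$ is 1-Lipschitz. Since $\mathbb E\,g(u,Z)=0$, we have
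$$\mathbb E\|W_i-u\|^2\le\mathbb E\|W_{i-1}-u\|^2-2\eta\,\mathbb E\,J(W_{i-1},u;Z)+4\eta^2\,\mathbb E\|X\|^2 .$$
Summing over $i$ and applying (2) gives the second. $\square$

The next lemma contains the construction. Two rare examples are misclassified by a wide margin. They push the second weight in opposite directions, but exert almost no restoring force on it, because the sigmoid is saturated. A small change in their probabilities then moves this weight a long way, and a frequent example of small norm turns the displacement into loss.

**Lemma 7** *Let $\sigma$, $\eta$ and the loss be as in Theorem 5, and let $\rho\le1/1920$. There are laws $P_0,P_1$ on the same five examples such that*
$$\mu(P_0)-\mu(P_1)\ge2\rho\qquad\text{and}\qquad\sum_z\frac{(P_1(z)-P_0(z))^2}{\min\{P_0(z),P_1(z)\}}\le10^{11}\,\frac\lambda t .$$

*Proof.* Let $r=4K\ge4$ and $\zeta=240\rho\le1/8$. For $k\in\{0,1\}$, let $u_k=(r,kr/2)$ and define $P_k$ by the following table. The third row stands for two examples.

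| instance | label | probability under $P_k$ | loss of $h_{u_k}$ |
|---|---|---|---|
| $(1/(2r),\,0)$ | $+1$ | $1/4$ | $\alpha=1-\sigma(1/2)$ |
| $(0,\,\zeta/r)$ | $+1$ | $1/4$ | $\beta_k=1-\sigma(k\zeta/2)$ |
| $(1/2,\,\pm1/2)$ | $-1$ | $p_k^\pm$ | $\gamma_k^\pm=1+\sigma(r/2\pm kr/4)$ |
| $(0,\,0)$ | $+1$ | $1/2-p_k^+-p_k^-$ | $1$ |

Here
$$p_k^\pm=\frac{\alpha\pm2\zeta\beta_k}{8r\,\gamma_k^\pm}. \tag{9}$$

We have $1/2\le\alpha\le1$, $0\le\beta_k\le1$ and $\zeta/4\le\beta_0-\beta_1\le\zeta/2$. We also have $2-\zeta^2\le\gamma_k^\pm\le2$. For $\kappa$ this holds because $r/4\ge1$. For $\tanh$ it holds because $K\ge\ln(3t)$, so that $1-\tanh(r/4)\le2e^{-2K}\le1/t\le\zeta^2$, where the last step uses (3).

The numerator in (9) thus lies in $[1/4,5/4]$ and changes by at most $\zeta^2$ with $k$. Therefore
$$\frac1{64r}\le p_k^\pm\le\frac1{6r},\qquad |p_1^\pm-p_0^\pm|\le\frac{\zeta^2}{3r}. \tag{10}$$
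In particular, $P_k$ is a probability law and the last example has mass at least $1/4$. By (10) and (3), the sum in the statement is at most
$$\frac{\zeta^4}{9r^2}\,(2\cdot64r+16)\le\frac{16\zeta^4}{r}=4\cdot240^4\,\frac\lambda t\le10^{11}\,\frac\lambda t .$$

It remains to compare the means. By (9), under $P_k$,
$$-\mathbb E\,g(u_k,Z)=\Big(\frac{\alpha}{8r}-\frac{p_k^+\gamma_k^++p_k^-\gamma_k^-}2,\ \ \frac{\zeta\beta_k}{4r}-\frac{p_k^+\gamma_k^+-p_k^-\gamma_k^-}2\Big)=0 .$$
Furthermore, $\|u_k\|^2\le20K^2$, and (10) gives $\mathbb E\|X\|^2\le1/(2r)$. By (3), the right-hand side in Lemma 6 is at most
$$\frac{10K^2}{\eta t}+\frac{\eta}{4K}\le10\rho^2+\frac{\rho^2}4\le(4\rho)^2. \tag{11}$$
Hence $\mu(P_k)$ is within $4\rho$ of the risk of $h_{u_k}$ under $P_k$, which is
$$L_k=\frac\alpha4+\frac{\beta_k}4+\frac{\alpha}{4r}+\frac12-p_k^+-p_k^- .$$
Finally, $L_0-L_1\ge\zeta/16-2\zeta^2/(3r)\ge\zeta/24=10\rho$. $\square$

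*Proof (of Theorem 5).* We use Le Cam's two-point method. Let $n=10^6$ and consider the mixtures $(1-j/n)P_0+(j/n)P_1$ for $j=0,\dots,n$. By Lemma 7, two consecutive mixtures $P,P'$ satisfy $\mu(P)-\mu(P')\ge2\rho/n$. Since relative entropy is bounded by the $\chi^2$ divergence,
$$\mathrm{KL}(P^t\,\|\,P'^t)\le10^{11}\lambda/n^2=\lambda/10 .$$

The Bretagnolle–Huber inequality [5] states that $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for all laws $Q,Q'$ and events $E$. We apply it to $E=\{|T-\mu(P)|\ge\rho/n\}$, whose complement implies $|T-\mu(P')|\ge\rho/n$. Under one of the two laws, $T$ therefore errs by at least $\rho/n$ with probability at least $\frac14(\delta/3)^{1/10}\ge2\delta$.

Now take $T=M/t$. By (4), under the same law $R$ errs by at least $\rho/n-3\rho^{3/2}$ with probability at least $\delta$. This is at least $c\rho$ if $\rho\le c=1/(36n^2)$. For labels $\pm1$ the absolute loss equals $1-yp$, which is affine in $p$, so $\mathrm{er}(\overline H)=R$. $\square$

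We now integrate the tail in Theorem 3 and take $\delta=1/16$ in Theorem 5. For the absolute loss, $\sigma=\kappa$, $t^{-1/2}\le\eta\le1$ and large $t$, this gives
$$\sup_P\mathrm{Var}(M)=\Theta\big(\eta^{1/3}t^{5/3}\big). \tag{12}$$
The same holds for $\tanh$ when $\eta^2t\ge\ln^3(3t)$. By contrast, for three closely related algorithms the variance can be of order $t^2$.

**Proposition 8** *Consider any of the following algorithms:*

*(a) the Perceptron, with the 0-1 loss;*

*(b) the delta rule with $\sigma=\kappa$ and any $\eta\ge2$, with the absolute loss;*

*(c) clipped ridge regression as in [6], with regularization parameter 1 and loss $\frac12(p-y)^2$.*

*For every $t\ge120$ there is a law on two examples in $[-1,1]^2$ such that $\mathbb P(|M/t-m|\ge1/60)\ge1/9$ for every real $m$.*

*Proof.* We draw a rare example with probability $1/t$, and a common example otherwise. Let $E_0$ be the event that the rare example never occurs. Let $E_1$ be the event that it occurs exactly once, and does so within the first $t/2$ trials. Both events have probability at least $1/9$, and $M$ is constant on $E_0$. It suffices to show that $M$ is larger by at least $t/30$ on $E_1$.

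(a) Take $\mathrm{sign}(0)=+1$, common example $(1/t,+1)$ and rare example $(1,-1)$. On $E_0$ there are no mistakes. The rare example sets $w=-1$. Each later trial adds only $1/t$ to $w$, so every later trial is a mistake.

(b) Let $x_0=\sqrt{2/\eta}$, with common example $(x_0,0)$ and rare example $(x_0/2,1)$. On $E_0$ we have $M=0$. The rare example makes $wx_0=1$. Each later trial maps $w$ to $-w$ and has loss 1.

(c) Here $w_i=\sum_{j\le i}x_jy_j/(1+\sum_{j\le i}x_j^2)$. Take common example $(t^{-1/2},1)$ and rare example $(1,0)$, and put $s=(i-1)/t$. On $E_0$ the residual in trial $i$ is $1/(1+s)$. On $E_1$, after the rare example, it is at least $2/(2+s)$. The resulting difference in loss is nonnegative, and it is at least $1/13$ when $s\ge1/2$. Allowing for the rare trial itself, $M$ increases by at least $\lfloor t/2\rfloor/13-1/2\ge t/30$. $\square$

## 5 Applications

We give two further consequences of Theorem 2.

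The first concerns on-line logistic regression, that is, the delta rule with $\sigma=\tanh$. The quantity usually monitored during training is the cumulative logarithmic loss
$$M_{\log}=\sum_{i=1}^t\big(\ln(2\cosh m_i)-Y_im_i\big),\qquad m_i=W_{i-1}\cdot X_i .$$
For labels $\pm1$, the $i$-th term is $\ln(1+e^{-2Y_im_i})$. This loss is unbounded, so Theorem 3 does not apply. Nevertheless, for an absolute constant $C'$, every law $P$ and every $\delta$,
$$\mathbb P\left(\frac{|M_{\log}-\mathbb E[M_{\log}]|}t>\frac{C'}{\sqrt{2-\eta}}\Big(\frac\eta t\ln^2\frac3\delta\Big)^{1/6}\right)\le\delta. \tag{13}$$

To prove this, note that the logarithmic loss is itself an admissible surrogate and generates the same run. Lemma 1 gives $0\le M_{\log}\le5t$, so we may assume $\rho\le1$. Let $G(m)=\ln(2\cosh m)-m\tanh m\in[0,\ln2]$ be the entropy of the predicted label distribution. Identity (5) can be rewritten as
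$$M_{\log}=\sum_{i=1}^t\varphi(W_{i-1},Z_i)-\frac{\|W_t\|^2}{2\eta},\qquad \varphi(w,z)=G(w\cdot x)+\frac\eta2\|g(w,z)\|^2\in[0,5].$$

Since $G'(s)=-s/\cosh^2s$ and $|s|\le\cosh s$, the Cauchy–Schwarz inequality gives
$$(G(m)-G(m'))^2\le\Big(\int_{m'}^m\frac{ds}{\cosh s}\Big)^2\le(m-m')(\tanh m-\tanh m')=J .$$
Together with (2) and the boundedness of $G$, this shows that $|\varphi(w,z)-\varphi(w',z)|\le5\sqrt{\min\{J,4\}}$. By Lemma 1, the quantity $\|w_t\|^2/(2\eta t)$ changes between two runs by at most $\sqrt{10}\,\|w_t-w_t'\|/\sqrt{\eta t}$. Theorem 2 therefore applies to $\Phi/5$, where
$$\Phi(\mathbf w)=\frac1t\sum_{i=0}^{t-1}\int\varphi(w_i,z)\,dP(z)-\frac{\|w_t\|^2}{2\eta t}.$$
The difference $M_{\log}/t-\Phi(\mathbf W)$ is an average of martingale differences bounded by 5. The Hoeffding–Azuma inequality and (3) complete the proof of (13).

Our lower bound concerns the absolute loss, and we do not claim that (13) is tight. We also do not know whether the cumulative value of every admissible surrogate concentrates.

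The second application concerns the weights, for an arbitrary admissible surrogate. Suppose that $|\Psi(\mathbf w)-\Psi(\mathbf w')|\le\max_i\|w_i-w_i'\|$. Examples are a coordinate of the last weight vector, its norm, and its distance from a fixed set. Theorem 2, applied to $\Psi/\sqrt{\eta t}$, shows that with probability at least $1-\delta$,
$$|\Psi(\mathbf W)-\mathbb E\,\Psi(\mathbf W)|\le\frac{420}{\sqrt{2-\eta}}\Big(\eta^2t\ln\frac3\delta\Big)^{1/3}. \tag{14}$$

Stability [11] and bounded differences give the exponent $1/2$ in place of $1/3$. That exponent is correct for the linear surrogate $f(w,z)=-y\,w\cdot x$ with a fixed instance and random labels, whose run is a random walk. This surrogate meets every condition for admissibility except nonnegativity, so the improvement in (14) depends on that condition.
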